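\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{deff}[thm]{Definition}

\newcommand{\Ext}{\mathrm{Ext}}
\newcommand{\adv}{\mathrm{adv}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\E}{\mathbb{E}}

\title{Reconstruction for Trevisan's extractor\\
from one copy of quantum side information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  The classical analysis of Trevisan's extractor turns a distinguisher
  into an algorithm that recovers the source. This algorithm calls the
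  distinguisher many times, whereas one call can destroy quantum side
  information. The known proof of soundness for quantum conditional
  min-entropy therefore gives no efficient reconstruction. We show
  that, for suitably chosen codes, the source can nevertheless be
  reconstructed from a single copy of the side information, by a
  circuit of polynomial size with coherent oracle access to the
  distinguisher.

  This gives short-seed extraction of pseudorandom bits from sources
  that are only computationally hard to guess from quantum side
  information. If an $n$-bit source can be guessed with probability at
  most $2^{-k}$, a uniform seed of length
  $O(\log^3 n\log(n/\varepsilon))$ extracts $k-2\log(1/\varepsilon)$
  bits with error $\varepsilon$, at the cost of a factor
  $\poly(n/\varepsilon)$ in circuit size. For $k=n^\alpha$ and inverse
  polynomial error, a seed of length $O(\log n)$ extracts
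  $n^{\alpha-\gamma}$ bits, for any constants $0<\gamma<\alpha\le1$.
  Previous constructions for this task had seeds of at least $n$ bits.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An extractor uses a short uniform seed $Y$ to turn a string $X$ that is
hard to guess into a string $\Ext(X,Y)$ that is hard to tell from
uniform. Both properties are relative to the side information $E$ of
an observer. Read backwards, the requirement says that
\begin{equation}\label{eq:crit1}
\begin{gathered}
  \text{some test on $\Ext(X,Y)$, $Y$ and $E$ distinguishes the output
  from uniform}\\
  \implies\ \text{some measurement of $E$ guesses $X$ with probability
  above $2^{-k}$.}
\end{gathered}
\end{equation}
For classical $E$, Trevisan's argument~\cite{Tre01} proves more. It
supplies a \emph{reconstruction}:
\begin{equation}\label{eq:crit2}
  \text{the guess in \eqref{eq:crit1} is made by one efficient algorithm
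  that calls the test.}
\end{equation}
The difference matters when $E$ determines $X$ but does not reveal it
to an efficient observer, as when $E$ contains the image of $X$ under a
one-way permutation. Criterion~\eqref{eq:crit1} then says nothing,
while \eqref{eq:crit2} shows that the output is
pseudorandom~\cite{GL89,HLR07}.

De, Portmann, Vidick and Renner~\cite{DPVR12} proved that Trevisan's
extractor satisfies \eqref{eq:crit1} for quantum $E$. To do so they
gave up \eqref{eq:crit2}. Their proof stops treating the test as an
oracle, and ends with a theorem of K\"onig and Terhal~\cite{KT08} whose
guessing measurement is built from a full description of the states of
$E$. We ask whether this sacrifice is necessary. \emph{Can the source
of Trevisan's extractor be reconstructed from one copy of $E$, if $E$
can be reached only through the test?}

Two facts suggest that it cannot. First, a short seed forces many
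calls. An algorithm making $j$ quantum queries to a Boolean function on
$t$ bits can identify only $2^{O(jt)}/p$ functions with probability $p$
each~\cite{FGGS99}. Recovering $n$ bits with inverse polynomial
probability therefore takes $\Omega(n/t)$ queries. Second, any call may
damage $E$. The natural way to detect and repair the damage is to check
that the test still works, and this requires knowing $X$. We show that
the answer is nevertheless yes, provided that the underlying code is
chosen with care.

\subsection{Related results}

Ta-Shma~\cite{Ta09} analyzed Trevisan's extractor with a fresh copy of
$E$ for every call, which gives security against bounded quantum
storage. Conditional min-entropy was treated in~\cite{DPVR12}, and
Cheng and Wu~\cite{CW26} have since obtained seeds of optimal order for
every constant entropy rate. These results concern
Criterion~\eqref{eq:crit1}.

Criterion~\eqref{eq:crit2} is known for the inner product. The quantum
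Goldreich--Levin algorithm of Adcock and Cleve~\cite{AC02} makes a
single coherent call, so it works with one copy of a quantum auxiliary
input~\cite{CLLZ21}. It turns advantage $\varepsilon$ into guessing
probability $4\varepsilon^2$, but the seed has $n$ bits. Avidan and
Arnon~\cite{AA25} combined the inner product with weak designs to
extract $m$ bits from \emph{quantum unpredictability entropy}, with a
seed of length $O(n^2\log m)$; see also~\cite{AHRA25}. Theirs is the
closest earlier work. They note that the proof in~\cite{KT08} does not
appear to extend to efficient adversaries, and ask for a one-bit
extractor with which Trevisan's construction has a logarithmic seed in
this setting. Our answer to the oracle question provides one.

Chiesa, Ma, Spooner and Zhandry~\cite{CMSZ21} showed how to repair the
state of a quantum adversary between calls. Bitansky, Brakerski and
Kalai~\cite{BBK22} used this to run a large class of classical
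reductions on one copy of an auxiliary state. Both methods need a way
to verify the adversary's answers, which is what is missing here.

\subsection{Our contribution}

We give two short-output extractors that can be reconstructed from one
copy of $E$, and use them in Trevisan's construction. The first is
based on the minors of a Hankel matrix (Theorem~\ref{thm:hankel}). With
one output bit, it turns advantage $\varepsilon\ge\eta$ into guessing
probability $4(\varepsilon-\eta)^2$, using a seed of length
$O(\log n\log(n/\eta))$. So the quantum Goldreich--Levin bound survives
almost unchanged when the seed is shortened exponentially. The second
is based on a Reed--Muller code over a large field
(Theorem~\ref{thm:rm}). Its seed is logarithmic, but it needs a source
with polynomially large entropy.

Table~\ref{tab:results} lists the resulting extractors. The one with
the longest output uses the block form of Trevisan's construction due
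to Raz, Reingold and Vadhan~\cite{RRV02}. Its error is
$\frac12\cdot2^{(m-k)/2}+\eta$, which is the bound of the leftover hash
lemma~\cite{Ren05} up to the additive term $\eta$.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|c|}\hline
 & Entropy & Output length & Seed length\\\hline
Thm.~\ref{thm:hankel} & $k=2\log(1/\varepsilon)$ & $m=1$ &
 $O(\log n\log(n/\varepsilon))$\\\hline
Thm.~\ref{thm:all} & any $k$ & $m=k-2\log(1/\varepsilon)$ &
 $O(\log^2n\log(2m)\log(n/\varepsilon))$\\\hline
Thm.~\ref{thm:log} & $k=n^\alpha$ & $m=n^{\alpha-\gamma}$ &
 $O(\log n)$\\\hline
\end{tabular}
\caption{Extractors with uniform seed for sources that efficient
circuits guess from quantum side information with probability at most
$2^{-k}$. The error is $\varepsilon$, and the reconstruction has size
$\poly(n/\varepsilon)$. In the last row $\varepsilon=1/\poly(n)$, and
$0<\gamma<\alpha\le1$ are constants.}
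\label{tab:results}
\end{table}

The reconstruction circuits do not depend on the state or on the
dimension of $E$. Unlike the theorem of~\cite{DPVR12}, our results do
not cover an arbitrary one-bit extractor. They use the structure of the
two codes.

\subsection{Proof technique}

Encode the source $x$ as a polynomial $p$. A hybrid argument and a
Fourier transform turn the test into a procedure that, at a point $z$,
outputs a guess $u$ for $p(z)$ and applies an operator $G_z(u)$ to $E$.
The advantage of the test is proportional to the expectation of
$H=\E_zG_z(p(z))$. We must learn many values of $p$ without destroying
this expectation. We use one observation in two ways: on any fixed
vector, the average of $G_z(p(z))$ over a random \emph{line} acts
almost exactly as $H$ does.

For the Hankel code, $p$ is affine on a family of lines that still
samples well. Suppose that we know $p$ at one point of such a line. We
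guess its value at a second point, chosen in superposition, compute the
slope, and erase the second point. The operator attached to the correct
slope is then close to $H$, and all wrong slopes together have small
weight. Amplitude amplification replaces $H$ by an approximation of its
sign. Thus we learn the slope while doing almost nothing to the part of
the state that carries the advantage. Repeating this, we walk from line
to line until $p$ is determined. Only the value at the starting point
has to be guessed.

For the Reed--Muller code we guess $p$ on one whole line, which gives
us a substitute for $H$. We use a large multiple of it as a
Hamiltonian, and couple $E$ weakly to a pointer that records $u$.
Conservation of energy keeps the expectation of $H$ nearly fixed over
many readings. List decoding then recovers $p$.

Several ingredients are classical. Guessing a few values to obtain many
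pairwise independent ones is the idea of Rackoff's proof of the
Goldreich--Levin theorem. Using one known value to exclude wrong
candidates on a line is due to Sudan, Trevisan and Vadhan~\cite{STV01},
and line-by-line reconstruction appears in~\cite{TZS06,SU05}. Codes
spanned by minors were studied in~\cite{BGH10}, and Mao~\cite{Mao26}
uses minors in constructing sparse high-dimensional expanders. Our
directions form a standard small-bias set~\cite{AGHP92}.

\subsection{Organization of the paper}

Section~\ref{sec:prelim} states the tools we use, and
Section~\ref{sec:extractors} defines reconstruction from one copy. The
two reconstruction algorithms are in Section~\ref{sec:main}.
Section~\ref{sec:concrete} derives the final extractors, and
Section~\ref{sec:outlook} lists open problems. The appendices contain a
perturbation bound, the hybrid argument and a list-decoding lemma.

\section{Technical preliminaries}
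\label{sec:prelim}

\subsection{Notation}

Throughout, $n\ge2$ and $0<\eta<1$. Logarithms are binary, and
$(\lambda)_+=\max(\lambda,0)$. Hilbert spaces have finite dimension,
and $\|\cdot\|$ is the Euclidean or the operator norm. Averages are
uniform unless stated otherwise.

We write $\F$ for a field of characteristic two with $q$ elements,
$\Tr:\F\to\F_2$ for its trace, and $\chi(u)=(-1)^{\Tr u}$. Fix a basis
$\omega_1,\dots,\omega_{\log q}$ of $\F$ over $\F_2$. For $b\le\log q$
put
\[\pi_b(u)=(\Tr(\omega_1u),\dots,\Tr(\omega_bu)).\]

\subsection{Circuits}

Circuits consist of arbitrary two-qubit gates, measurements and
controlled oracle calls. Their size is the number of these operations.
A unitary $U$ on registers $A,O,E$ \emph{implements} an operator
$K:\cH_E\to\cH_O\otimes\cH_E$ if
\[K=\bra0_A\,U\,\ket0_A\ket0_O .\]
The output register $O$ may be trivial. Such a $K$ is a contraction. If
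we run $U$ and measure $A$ and $O$, the outcome $(0,h)$ has Kraus
operator $\bra hK$ on $E$.

\begin{lem}[{\cite[Lemma 25, Corollary 18, Theorem 58]{GSLW19}}]
\label{lem:qsvt}
Let $0<\theta,\xi<1/2$.
\begin{enumerate}
\item There is an odd real polynomial $f$ of degree
  $O(\theta^{-1}\log(1/\xi))$ with $|f|\le1$ on $[-1,1]$ and
  $f\ge1-\xi$ on $[\theta,1]$.
\item Let $f(\lambda)=\lambda g(\lambda^2)$ be an odd real polynomial
  of degree $L$ with $|f|\le1$ on $[-1,1]$. If $U$ implements $K$, then
  $f^{\mathrm{sv}}(K):=Kg(K^\dagger K)$ can be implemented with $O(L)$
  calls to $U$ and $U^\dagger$.
\item If $U$ implements a Hermitian operator $Z$ and $\Lambda\ge1$,
  then $e^{i\Lambda Z}$ can be applied up to error $\xi$ with
  $O(\Lambda+\log(1/\xi))$ controlled calls to $U$ and $U^\dagger$.
\end{enumerate}
In parts 2 and 3, the other gates act only on $A$, $O$ and fresh
ancillas. Their number per call is polynomial in the number of qubits
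of $A$ and $O$.
\end{lem}

\section{Reconstructive extractors}
\label{sec:extractors}

\subsection{Tests, reconstruction, and pseudorandomness}

Let $\Ext:\{0,1\}^n\times\{0,1\}^d\to\{0,1\}^m$. A \emph{test} is a
family of Hermitian unitaries $D_{y,w}$ on $E$, indexed by seeds $y$
and strings $w\in\{0,1\}^m$. The eigenvalue $+1$ means acceptance. The
advantage of the test for the input $x$ and the state $\rho$ is
\[\adv_x(D,\rho)=\tfrac12\E_y\tr\Big[\big(D_{y,\Ext(x,y)}
  -\E_wD_{y,w}\big)\rho\Big].\]
The oracle for the test is the unitary
$\sum_{y,w}\ket{y,w}\bra{y,w}\otimes D_{y,w}$.

Any distinguishing circuit of size $s$ gives such a test, once its
workspace is counted as part of $E$. To apply the oracle, we add
$(y,w)$ into the workspace, run the circuit coherently, flip the sign
if it rejects, and undo the first two steps. This takes $O(s+d+m)$
gates.

\begin{deff}[reconstruction from one copy]\label{def:rec}
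The function $\Ext$ is \emph{$(\kappa,\eta)$-recon\-struc\-tive with size
$s_0$} if there is an oracle circuit of size $s_0$, acting on $E$ only
through the oracle, with the following property. For every system $E$,
test $D$, input $x$ and state $\rho$, the circuit, run on one copy of
$\rho$, outputs $x$ with probability at least
\[2^{-\kappa}\big(|\adv_x(D,\rho)|-\eta\big)_+^2 .\]
\end{deff}

One may restrict to a finite universal gate set by approximating the
circuit to within $2^{-\kappa/2}\eta$. This doubles $\eta$, and by the
Solovay--Kitaev theorem all our circuits remain of polynomial size.

\begin{lem}\label{lem:pseudo}
Let $\Ext$ be $(\kappa,\eta)$-reconstructive with size $s_0$. Let
$\rho_{XE}$ be classical on $X$, and let $Y$ be uniform and independent
of $XE$. Suppose that no circuit of size $c\,s_0(s+d+m)$ guesses $X$
from $E$ with probability above $2^{-k}$, where $c$ is an absolute
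constant. Then every circuit of size $s$, given $Y$ and $E$,
distinguishes $\Ext(X,Y)$ from uniform with advantage at most
\[2^{(\kappa-k)/2}+\eta .\]
\end{lem}

\begin{proof}
The advantage is $\varepsilon=|\E_{x\sim X}\adv_x(D,\rho_E^x)|$. Since
$\lambda\mapsto(|\lambda|-\eta)_+^2$ is convex, the reconstruction
guesses $X$ with probability at least
$2^{-\kappa}(\varepsilon-\eta)_+^2$. This is at most $2^{-k}$.
\end{proof}

The hypothesis says that $X$ has unpredictability entropy at least $k$
given $E$, in the sense of~\cite{AA25}. If the bounds on size are
removed, it says that $H_{\min}(X|E)\ge k$, and the conclusion says
that $\Ext$ is a quantum-proof strong extractor.

\subsection{Extracting more bits}

Let $\Sigma$ be $\{0,1\}$ or $\F$. Given sets
$S_1,\dots,S_\mu\subseteq\{1,\dots,d'\}$ of size $t$ and functions
$C^{(i)}:\{0,1\}^n\times\Sigma^t\to\{0,1\}^{b_i}$, Trevisan's
construction is
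\begin{equation}\label{eq:trevisan}
  \Ext(x,y)=C^{(1)}(x,y_{S_1})\cdots C^{(\mu)}(x,y_{S_\mu}),
  \qquad y\in\Sigma^{d'} .
\end{equation}
Fix $x$ and the symbols of $y$ outside $S_i$. The first $i-1$ blocks
are then a function of $y_{S_i}$. We say that block $i$ \emph{needs
$g_i$ bits of advice} if this function always has a description of
$g_i$ bits, from which a fixed circuit of polynomial size evaluates it.

\begin{prop}\label{prop:hybrid}
Suppose that each $C^{(i)}$ is $(\kappa_i,\eta)$-reconstructive and
that block $i$ needs $g_i$ bits of advice. Then the function
\eqref{eq:trevisan} is $(\kappa,\mu\eta)$-reconstructive, where
\[2^{\kappa/2}=\sum_{i=1}^\mu2^{(\kappa_i+g_i)/2}.\]
The size is polynomial in the seed and output lengths and in the sizes
of the given circuits.
\end{prop}

This is the usual hybrid argument, with the hybrids chosen with unequal
probabilities. The proof is in Appendix~\ref{app:hybrid}. The advice is
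controlled by weak designs.

\begin{lem}[{\cite[Lemma 15]{RRV02}}]\label{lem:design}
For all $t,\mu\ge1$ and $r>1$, one can find in polynomial time sets
$S_1,\dots,S_\mu$ of size $t$, in a universe of size
$t\lceil t/\ln r\rceil$, such that
$\sum_{j<i}2^{|S_i\cap S_j|}\le r\mu$ for every $i$.
\end{lem}

\section{Reconstructing a polynomial from one copy}
\label{sec:main}

\subsection{Description of the construction}

Suppose that each $x\in\{0,1\}^n$ is encoded as a polynomial $p_x$ on
$\F^\ell$. We extract $b\le\log q$ bits by
\begin{equation}\label{eq:C}
  C_b\big(x,(z,a)\big)=\pi_b\big(a\,p_x(z)\big),
  \qquad z\in\F^\ell,\ a\in\F .
\end{equation}
The seed has $(\ell+1)\log q$ bits. We use two encodings.

\begin{deff}[Hankel code]
Let $\nu=\lceil\log n\rceil$ and $\ell=2\nu-1$. For
$z=(z_0,\dots,z_{\ell-1})$ let $M(z)=(z_{i+j})_{0\le i,j<\nu}$. Fix
distinct sets $I_1,\dots,I_n\subseteq\{0,\dots,\nu-1\}$, and put
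\[p_x(z)=\sum_{j=1}^nx_j\det M(z)_{I_j}.\]
Here $M_I$ is the principal submatrix indexed by $I$, and the empty
determinant is $1$.
\end{deff}

\begin{deff}[Reed--Muller code]
Let $\ell\ge1$ be a constant and $e=\lceil n^{1/\ell}\rceil$. Fix $n$
distinct monomials in $\ell$ variables with all exponents below $e$.
Let $p_x$ be their linear combination with coefficients
$x_1,\dots,x_n$.
\end{deff}

In both cases $C_b$ is linear in $x$ and computable in time
$\poly(n,\log q)$.

\begin{thm}\label{thm:hankel}
There is an absolute integer constant $c_0\ge2$ such that the following
holds for the Hankel code. If $q\ge(2^{b/2}n/\eta)^{c_0}$, then $C_b$
is $(\log(2^b-1)-2,\eta)$-reconstructive with size
$\poly(2^bn/\eta,\log q)$.
\end{thm}

\begin{thm}\label{thm:rm}
For every constant $\ell$ there is a constant $c_\ell$ such that the
following holds for the Reed--Muller code. If
$q\ge(n/\eta)^{c_\ell}$, then $C_1$ is
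$((\ell e+1)\log q,\eta)$-reconstructive with size
$\poly(n/\eta,\log q)$.
\end{thm}

\subsection{Analysis}

Both proofs begin by turning the test into a procedure that guesses
values of the polynomial.

\begin{deff}[guesser]
A \emph{guesser} is a family of Hermitian operators $G_z(u)$ on $E$,
for $z\in\F^\ell$ and $u\in\F$, with $\|\sum_uG_z(u)\|\le1$ for all
$z$. It comes with a unitary that, controlled on $z$, implements
$G_z=\sum_u\ket u\otimes G_z(u)$. For $p:\F^\ell\to\F$ we write
\[H_p=\E_zG_z(p(z)).\]
\end{deff}

Since $G_z$ is a contraction,
$\sum_u\|G_z(u)\varphi\|^2\le\|\varphi\|^2$ for every vector $\varphi$.

\begin{lem}\label{lem:guesser}
From one call to a test $D$ for $C_b$ and $\poly(\log q)$ other gates
we obtain a guesser such that, for all $x$ and $\rho$,
\[\tr(H_{p_x}\rho)=\frac{2\,\adv_x(D,\rho)}{\sqrt{2^b-1}} .\]
\end{lem}

\begin{proof}
For $c\in\{0,1\}^b$ let $\omega_c=\sum_ic_i\omega_i$ and
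$\hat D_{z,a}(c)=\E_w(-1)^{c\cdot w}D_{(z,a),w}$. Define
\begin{align*}
G_z(u)&=(2^b-1)^{-1/2}\,\E_a\Big[D_{(z,a),\pi_b(au)}
  -\E_wD_{(z,a),w}\Big]\\
&=(2^b-1)^{-1/2}\sum_{c\ne0}\E_a\chi(\omega_cau)\,\hat D_{z,a}(c).
\end{align*}
The first line shows that $G_z(u)$ is Hermitian and gives the formula
for $\tr(H_{p_x}\rho)$. The second gives
$\sum_uG_z(u)=(2^b-1)^{-1/2}\sum_{c\ne0}\hat D_{z,0}(c)$. This has norm
at most $1$, by Cauchy--Schwarz and the identity
$\sum_c\hat D_{z,0}(c)^2=1$.

To implement $G_z$, call the oracle on a uniform superposition of $a$
and $w$, and apply Hadamard gates to $w$. The result is
$q^{-1/2}\sum_{a,c}\ket{a,c}\otimes\hat D_{z,a}(c)$. If $c\ne0$,
multiply $a$ by $\omega_c$. Then apply the Fourier transform
$\ket a\mapsto q^{-1/2}\sum_u\chi(au)\ket u$. The component in which
$c$ is in the uniform superposition of nonzero strings is $G_z$.
\end{proof}

\subsubsection{The Hankel code}

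For $\beta\in\F$ let $v_\beta=(1,\beta,\dots,\beta^{\ell-1})$. These
are the directions along which we walk.

\begin{lem}\label{lem:code}
For every $x$ and $\beta$, the polynomial $p_x(z+sv_\beta)$ has degree
at most one in $s$. If $\beta_1,\dots,\beta_\ell$ are distinct and
$z\in\F^\ell$, then $p_x(z+\sum_is_iv_{\beta_i})$ is multilinear in
$s_1,\dots,s_\ell$, and its values on $\{0,1\}^\ell$ determine $x$.
\end{lem}

\begin{proof}
The matrix $M(v_\beta)=(\beta^i\beta^j)_{i,j}$ has rank one. The
identity
\[\det(A+s\,ww^{\mathsf T})
  =\det A+s\,w^{\mathsf T}\mathrm{adj}(A)\,w\]
therefore gives the first claim, and hence multilinearity.

Order monomials lexicographically, with $z_0>z_1>\cdots$. If
$i=\min I$, then $z_{2i}$ is the first variable occurring in $M_I$, and
it occurs only in the top left entry. By induction, the leading
monomial of $\det M_I$ is $\prod_{i\in I}z_{2i}$. So the principal
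minors are linearly independent, and the formal polynomial $p_x$
determines $x$. The vectors $v_{\beta_i}$ form a Vandermonde basis, so
the change of variables is invertible. Finally, a multilinear
polynomial is determined by its values on $\{0,1\}^\ell$.
\end{proof}

Given a point $z$, a direction $v_\beta$ and a presumed value $u$ at
$z$, define
\begin{equation}\label{eq:K}
  K_{z,\beta,u}=\sum_{h\in\F}\ket h\otimes
  \frac1q\sum_{s\ne0}G_{z+sv_\beta}(u+hs).
\end{equation}
One call to the guesser implements this operator. Prepare a uniform
superposition of $s\in\F$, and set an ancilla to $1$ if $s=0$.
Otherwise apply the guesser at $z+sv_\beta$, uncompute that point, and
replace the output $u'$ by $(u'-u)/s$. Finally, undo the preparation of
$s$.

For the next two lemmas fix $x$, and write $p=p_x$ and $H=H_p$. By
Lemma~\ref{lem:code}, $p(z+sv_\beta)=p(z)+h^*s$ for some slope
$h^*=h^*(z,\beta)$. Taking $u=p(z)$ in \eqref{eq:K} and subtracting
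$h^*$ from the output gives the contraction
\[K'_{z,\beta}=\sum_{h}\ket h\otimes\frac1q\sum_{s\ne0}
  G_{z+sv_\beta}\big(p(z+sv_\beta)+hs\big).\]
In this notation the correct outcome is always $0$.

\begin{lem}\label{lem:line}
Let $\delta=2\sqrt{(\ell+1)/q}$. For every unit vector $\varphi$,
\[\E_{z,\beta}\big\|K'_{z,\beta}\varphi-\ket0\otimes H\varphi\big\|^2
  \le\delta^2 .\]
\end{lem}

\begin{proof}
For $g,h\in\F$ put
\[\Gamma_{z,\beta}(g,h)=\E_{s\in\F}
  G_{z+sv_\beta}\big(p(z+sv_\beta)+g+hs\big).\]
Then
\begin{equation}\label{eq:split}
  K'_{z,\beta}=\sum_h\ket h\otimes\Gamma_{z,\beta}(0,h)
  -\frac1q\sum_h\ket h\otimes G_z(p(z)),
\end{equation}
and the last term has norm at most $q^{-1/2}$.

Consider first $h=0$. Expand
$G_z(p(z))\varphi=\sum_{y\in\F^\ell}\chi(y\cdot z)\varphi_y$. Then
$\varphi_0=H\varphi$ and $\sum_y\|\varphi_y\|^2\le1$. Averaging along
$v_\beta$ keeps exactly the terms with $y\cdot v_\beta=0$. For
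$y\ne0$, this equation has at most $\ell-1$ solutions $\beta$. Hence
\begin{equation}\label{eq:right}
  \E_{z,\beta}\big\|(\Gamma_{z,\beta}(0,0)-H)\varphi\big\|^2
  =\sum_{y\ne0}\Pr_\beta[y\cdot v_\beta=0]\,\|\varphi_y\|^2
  \le\frac{\ell-1}q .
\end{equation}

For the other slopes, fix $z$ and $\beta$, and write $G^s$ for
$G_{z+sv_\beta}$. If $s\ne s'$, the map $(g,h)\mapsto(g+hs,g+hs')$ is a
bijection of $\F^2$. Expanding the square therefore gives
\begin{align*}
\sum_{g,h}\|\Gamma_{z,\beta}(g,h)\varphi\|^2
&=\frac1{q^2}\sum_s q\sum_u\|G^s(u)\varphi\|^2\\
&\quad+\frac1{q^2}\sum_{s\ne s'}\Big\langle\sum_uG^s(u)\varphi,
  \sum_{u'}G^{s'}(u')\varphi\Big\rangle\ \le\ 2 .
\end{align*}
Moving the base point along the line gives
$\Gamma_{z+sv_\beta,\beta}(0,h)=\Gamma_{z,\beta}(-hs,h)$. If $h\ne0$
and $s$ is uniform, then $-hs$ is uniform. Since $(z+sv_\beta,\beta)$
has the same distribution as $(z,\beta)$, we get
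\begin{equation}\label{eq:wrong}
  \E_{z,\beta}\sum_{h\ne0}\|\Gamma_{z,\beta}(0,h)\varphi\|^2
  \le\frac2q .
\end{equation}
By \eqref{eq:split}, \eqref{eq:right} and \eqref{eq:wrong}, the root
mean square error is at most $\sqrt{(\ell+1)/q}+q^{-1/2}\le\delta$.
\end{proof}

Lemma~\ref{lem:line} is not a bound in operator norm. It applies only
to vectors that do not depend on the line, and we arrange the rest of
the proof so that no others occur.

Let $f$ be an odd real polynomial of degree $L$ with $|f|\le1$ on
$[-1,1]$. A \emph{step} with input $(z,\beta,u)$ runs the circuit for
$f^{\mathrm{sv}}(K_{z,\beta,u})$ and measures its ancillas and output.
It aborts unless the ancillas are zero, and otherwise returns the
output $h$. If $u=p(z)$, the Kraus operator for returning the correct
slope is the contraction
\[A_{z,\beta}=\bra0f^{\mathrm{sv}}(K'_{z,\beta}).\]

\begin{lem}\label{lem:step}
For every vector $\varphi$,
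\[\E_{z,\beta}\|A_{z,\beta}^\dagger\varphi-f(H)\varphi\|
  \le2L^3\delta\|\varphi\| .\]
\end{lem}

\begin{proof}
Write $K'=K'_{z,\beta}$ and $K_0=\ket0\otimes H$. On
$\cH_E\oplus(\mathbb C^{\F}\otimes\cH_E)$ consider the Hermitian
contractions
\[Z=\begin{pmatrix}0&K'^\dagger\\K'&0\end{pmatrix},\qquad
  Z_0=\begin{pmatrix}0&K_0^\dagger\\K_0&0\end{pmatrix}.\]
The subspace $\mathcal V=\cH_E\oplus(\ket0\otimes\cH_E)$ is invariant
under $Z_0$. The operator $\bra0(K'-K_0)$ is Hermitian, so
\[\|(K'-K_0)^\dagger(\ket0\otimes\varphi)\|
  =\|\bra0(K'-K_0)\varphi\|\le\|(K'-K_0)\varphi\|.\]
Thus Lemma~\ref{lem:line} gives
$\E\|(Z-Z_0)\psi\|^2\le\delta^2\|\psi\|^2$ for all $\psi\in\mathcal V$.
Since $f$ is odd, $f(Z)$ maps $(0,\ket0\otimes\varphi)$ to
$(A_{z,\beta}^\dagger\varphi,0)$, and $f(Z_0)$ maps it to
$(f(H)\varphi,0)$. Now apply Lemma~\ref{lem:perturb} of the appendix.
\end{proof}

\begin{prop}\label{prop:walk}
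There is an absolute integer constant $c_0\ge2$ such that, for
$q\ge(n/\eta)^{c_0}$, some circuit of size $\poly(n/\eta,\log q)$ has
the following property. It calls a guesser and its inverse, and uses
uniform coins $(z,\beta)\in\F^\ell\times\F$. For every $x$ and all
coins there is a sequence of measurement outcomes on which it outputs
$x$. The Kraus operators $B^x_{z,\beta}$ of these sequences satisfy
\[\Big\|\E_{z,\beta}B^x_{z,\beta}-H_{p_x}\Big\|\le\eta .\]
\end{prop}

\begin{proof}
Let $N=2^\ell\le2n^2$. Take $f$ from Lemma~\ref{lem:qsvt} with
$\theta=\eta/2$ and $\xi=\eta/(2N)$, so that
$L=O(\eta^{-1}\log(n/\eta))$. Choose $c_0$ large enough that
$q\ge\ell$ and $2NL^3\delta\le\eta/2$. Fix distinct
$\alpha_1,\dots,\alpha_\ell\in\F$. Fix also a cyclic Gray code, that
is, a sequence $i_1,\dots,i_N$ of coordinates whose successive flips
visit all of $\{0,1\}^\ell$. The circuit works as follows.
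\begin{enumerate}
\item Put $z^{(0)}=z$ and $\beta_i=\beta+\alpha_i$. Run the guesser at
  $z$ and measure. Abort unless the ancillas are zero, and let $u_0$ be
  the output.
\item For $j=1,\dots,N$, run a step with input
  $(z^{(j-1)},\beta_{i_j},u_{j-1})$. If it returns $h$, put
  $z^{(j)}=z^{(j-1)}+v_{\beta_{i_j}}$ and $u_j=u_{j-1}+h$.
\item Solve the $\F_2$-linear equations $p_{x'}(z^{(j)})=u_j$ for $x'$,
  and output a solution if there is one.
\end{enumerate}

Fix $x$, and consider the sequence of outcomes in which
$u_j=p(z^{(j)})$ for all $j$. The characteristic is two, so the points
$z^{(j)}$ cover the cube in Lemma~\ref{lem:code}. The output is
therefore $x$. The Kraus operator of this sequence is
\[B^x_{z,\beta}=A_N\cdots A_1\,G_z(p(z)),\qquad
  A_j=A_{z^{(j-1)},\beta_{i_j}} .\]
For each $j$, the pair $(z^{(j-1)},\beta_{i_j})$ is uniform on
$\F^\ell\times\F$. We need no independence between different $j$.
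Indeed,
\[A_1^\dagger\cdots A_N^\dagger-f(H)^N=\sum_{j=1}^N
  A_1^\dagger\cdots A_{j-1}^\dagger\,\big(A_j^\dagger-f(H)\big)\,
  f(H)^{N-j},\]
and for a fixed unit vector $\varphi$, the vector $f(H)^{N-j}\varphi$
does not depend on the coins. So Lemma~\ref{lem:step} gives
\[\E_{z,\beta}\big\|(A_1^\dagger\cdots A_N^\dagger-f(H)^N)\varphi\big\|
  \le2NL^3\delta\le\eta/2 .\]
Taking the inner product with $G_z(p(z))\psi$, for a fixed unit vector
$\psi$, and averaging, we obtain
\[\Big\|\E_{z,\beta}B^x_{z,\beta}-f(H)^NH\Big\|\le\eta/2 .\]
Finally, $N$ is even, so $0\le f^N\le1$ on $[-1,1]$. Hence
$|\lambda-\lambda f(\lambda)^N|$ is at most $\theta$ for
$|\lambda|\le\theta$, and at most $N\xi$ for $\theta\le|\lambda|\le1$.
Thus $\|f(H)^NH-H\|\le\eta/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hankel}]
Apply Proposition~\ref{prop:walk}, with $2^{-b/2}\eta$ in place of
$\eta$, to the guesser of Lemma~\ref{lem:guesser}. Write
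$B=B^x_{z,\beta}$. By Cauchy--Schwarz, the probability of the output
$x$ is at least
\begin{align*}
\E\tr(B\rho B^\dagger)\ \ge\ |\E\tr(B\rho)|^2
&\ge\big(|\tr(H_{p_x}\rho)|-2^{-b/2}\eta\big)_+^2\\
&\ge\frac4{2^b-1}\big(|\adv_x(D,\rho)|-\eta\big)_+^2 .\qedhere
\end{align*}
\end{proof}

\subsubsection{The Reed--Muller code}

Here $p$ has high degree on lines, so there is no single slope to
learn. We first describe an ideal procedure that has access to
$H=H_p$, and then show that one line can replace this access.

A \emph{pointer} is a register with basis $\F\cup\{\bot\}$. On a
pointer and $E$, define the Hermitian contraction
\[V_z=\sum_{u\in\F}\big(\ket u\bra\bot+\ket\bot\bra u\big)
  \otimes G_z(u).\]
Fix a number $N$ of readings, and put $\Lambda=2N$ and $\tau=\eta/2$. A
\emph{reading} chooses a fresh uniform $z\in\F^\ell$, prepares a fresh
pointer in the state $\ket\bot$, applies
\[W_z=\exp\big(i(\Lambda H+\tau V_z)\big),\]
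and measures the pointer. It is \emph{correct} if the result is $p(z)$.

\begin{lem}\label{lem:read}
Suppose that $|\tr(H\rho)|\ge\eta$, and let $\sigma=\eta^4/32$. Perform
$N$ successive readings on one copy of $\rho$. With probability at
least $\sigma$, at least $\sigma N$ of them are correct.
\end{lem}

\begin{proof}
The unitary $W_z$ conserves the expectation of $\Lambda H+\tau V_z$.
The expectation of $V_z$ starts at $0$ and ends in $[-1,1]$, so that of
$H$ changes by at most $\tau/\Lambda$. Measuring the pointer does not
change the average state of $E$. Let $\rho_j$ be the state of $E$
before reading $j$, averaged over all earlier points and outcomes. Then
\[|\tr(H\rho_j)|\ge\eta-N\tau/\Lambda=3\eta/4 .\]
A purification $\psi_j$ of $\rho_j$ therefore satisfies
$\|H\psi_j\|\ge3\eta/4$.

Two applications of Duhamel's formula give
\[W_z=\exp(i\Lambda H)+i\tau\int_0^1
  \exp(i(1-s)\Lambda H)\,V_z\exp(is\Lambda H)\,ds+R_z\]
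with $\|R_z\|\le\tau^2/2$. Let $B_z=\bra{p(z)}W_z\ket\bot$. The first
term does not contribute to $B_z$. In the second,
$\bra{p(z)}V_z\ket\bot=G_z(p(z))$ averages to $H$, which commutes with
both exponentials. Hence
\[\Big\|\E_zB_z-i\tau\exp(i\Lambda H)H\Big\|\le\tau^2/2 .\]
Since $z$ is fresh, reading $j$ is correct with probability
\[\E_z\|B_z\psi_j\|^2\ge\Big\|\E_zB_z\psi_j\Big\|^2
  \ge\Big(\frac{3\eta\tau}4-\frac{\tau^2}2\Big)^2=2\sigma .\]
So the fraction of correct readings has mean at least $2\sigma$. As
this fraction is at most $1$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rm}]
Take the guesser of Lemma~\ref{lem:guesser}, and let $p=p_x$ and
$H=H_p$. It suffices to output $x$ with probability at least
$q^{-\ell e-1}$ whenever $|\tr(H\rho)|\ge\eta$. Put
\[\sigma=\eta^4/32,\qquad J=\lceil6\cdot2^\ell/\sigma\rceil,\qquad
  N=J(Je)^\ell-1 .\]
Both $J$ and $N$ are at most $\poly(n/\eta)$, and neither depends on
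$q$.

The circuit picks independent uniform $z^*,v^*\in\F^\ell$ and a uniform
univariate polynomial $g$ of degree below $\ell e$. Whatever $z^*$ and
$v^*$ are, $g(s)$ is the polynomial $p(z^*+sv^*)$ with probability
$q^{-\ell e}$. We condition on this event. The Hermitian operator
\[\tilde H=\E_{s\in\F}G_{z^*+sv^*}(g(s))\]
is implemented by calling the guesser on a superposition of $s$,
subtracting $g(s)$ from its output, and undoing the superposition. Here
the output register counts as an ancilla. The $q$ points $z^*+sv^*$ are
uniform and pairwise independent. So for every fixed unit vector
$\varphi$, on $E$ and any other registers,
\begin{equation}\label{eq:pairwise}
  \E_{z^*,v^*}\|(\tilde H-H)\varphi\|^2\le1/q .
\end{equation}

The circuit performs $N$ readings with $\tilde H$ in place of $H$. Call
their unitaries $\tilde W_z$. The operator $V_z$ is the sum of
$G_z\bra\bot$ and its adjoint. A linear combination of the implementing
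circuits therefore implements
$(\Lambda\tilde H+\tau V_z)/(\Lambda+2\tau)$. By Lemma~\ref{lem:qsvt},
all $N$ readings can be simulated in polynomial size with total error
at most $\sigma/8$.

We compare these readings with the ideal ones. Fix the $N$ points,
purify $\rho$, and postpone the pointer measurements. For a fixed unit
vector $\varphi$, Duhamel's formula and \eqref{eq:pairwise} give
\[\E\|(\tilde W_z-W_z)\varphi\|\le\Lambda\int_0^1
  \E\big\|(\tilde H-H)\exp\big(is(\Lambda H+\tau V_z)\big)\varphi\big\|
  \,ds\le\frac\Lambda{\sqrt q},\]
where the averages are over $z^*$ and $v^*$. Telescope the difference
of the two products of $N$ unitaries, with the ideal ones acting first.
Each difference $\tilde W_z-W_z$ then acts on a vector that does not
depend on $z^*$ or $v^*$. So the probability of any event changes by at
most $N\Lambda/\sqrt q$.

Finally, the circuit replaces each outcome $\bot$ by $0$ and applies
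Lemma~\ref{lem:sudan} to the readings. This gives a list of fewer than
$J$ polynomials. By Lemma~\ref{lem:read}, the list contains $p$ with
probability at least
\[\sigma-\sigma/8-N\Lambda/\sqrt q-2/q .\]
For a large enough $c_\ell$, the hypothesis of Lemma~\ref{lem:sudan}
holds, this probability is at least $\sigma/2$, and
$\sigma/(2J)\ge1/q$. The circuit outputs the coefficients of a random
member of the list.
\end{proof}

\section{Concrete constructions}
\label{sec:concrete}

\subsection{Optimal entropy loss}

\begin{thm}\label{thm:all}
For all $1\le m\le n$ and $0<\eta<1$ there is a function
$\Ext:\{0,1\}^n\times\{0,1\}^d\to\{0,1\}^m$, linear in its first
argument and computable in time $\poly(n,\log(1/\eta))$, with
\[d=O\big(\log^2n\,\log(2m)\,\log(n/\eta)\big),\]
that is $(m-2,\eta)$-reconstructive with size $\poly(n/\eta)$.
\end{thm}

Take $\eta=\varepsilon/2$ in Lemma~\ref{lem:pseudo}. Then entropy
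$k=m+2\log(1/\varepsilon)$ gives error at most $\varepsilon$. This
entropy loss is optimal up to an additive constant, even without side
information~\cite{RT00}.

The proof uses two devices from~\cite{RRV02}. One is to apply the
design to the variables of a multilinear polynomial, as is also done
in~\cite{CW26}. The other is to split the output into groups of
decreasing size.

\begin{proof}
Put $\eta'=\eta/(n+1)$, $b=\lceil2\log(n/\eta')\rceil$ and
$q=2^{c_0b}$. Then $q\ge(2^{b/2}n/\eta')^{c_0}$. By
Theorem~\ref{thm:hankel}, for every $1\le b'\le b$ the Hankel extractor
$C_{b'}$ is $(b'-2,\eta')$-reconstructive with size $\poly(n/\eta)$.
Write its seed in the coordinates $(s_1,\dots,s_\ell,a)$, where
$z=\sum_is_iv_{\alpha_i}$ for fixed distinct $\alpha_i$. By
Lemma~\ref{lem:code}, $a\,p_x(z)$ is multilinear in these $t=\ell+1$
field elements.

We use \eqref{eq:trevisan} with $\Sigma=\F$ and $\mu=\lceil m/b\rceil$
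blocks. The first block has $b_1=m-(\mu-1)b$ bits, the others have
$b_i=b$ bits, and $C^{(i)}=C_{b_i}$. Divide the blocks into consecutive
groups. The first block is a group by itself. After that, when $R$
blocks remain, the next group has
\[\max\big\{1,\lfloor(R-2)/(2c_0)\rfloor\big\}\]
blocks. There are $O(\log(2m))$ groups, and the last block is alone in
its group. Different groups use disjoint parts of the seed. Within a
group, the sets come from Lemma~\ref{lem:design} with $r=2$. Each group
thus uses $O(t^2)$ field elements, which gives the stated value of $d$.

We claim that $b_i+g_i\le m-b$ for $i<\mu$, and that
$b_\mu+g_\mu\le m$. This is clear for $i=1$, where no advice is needed.
Let $i>1$, and suppose that its group was formed when $R$ blocks
remained. The earlier groups do not depend on $y_{S_i}$, and their
outputs take $m-Rb$ bits. This proves the claim if the group is a
single block.

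Otherwise the group has $\mu'\le(R-2)/(2c_0)$ blocks. An earlier block
$j$ in the group is $\pi_b$ applied to a multilinear polynomial in
$|S_i\cap S_j|$ symbols of $y_{S_i}$. It is therefore described by
$2^{|S_i\cap S_j|}$ field elements. In total these descriptions take at
most $2\mu'c_0b\le(R-2)b$ bits. So $g_i\le m-2b$, and the claim holds
in this case too.

Proposition~\ref{prop:hybrid} now shows that $\Ext$ is
$(\kappa,n\eta')$-reconstructive, with
\[2^{\kappa/2}\le2^{(m-2)/2}\big(1+\mu2^{-b/2}\big)
  \le2^{(m-2)/2}(1+\eta').\]
It remains to note that
$(\varepsilon-n\eta')_+/(1+\eta')\ge(\varepsilon-\eta)_+$ for
$0\le\varepsilon\le1$.
\end{proof}

\subsection{Seed of logarithmic size}

Here we use Trevisan's construction exactly as in~\cite{DPVR12}, with a
binary seed and one-bit blocks.

\begin{thm}\label{thm:log}
Let $0<\gamma<\alpha\le1$ and $c>0$ be constants, and let
$m=\lfloor n^{\alpha-\gamma}\rfloor$. There is an instance of
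Trevisan's extractor with $m$ output bits and seed length $O(\log n)$,
computable in polynomial time, that is
$(\kappa,n^{-c})$-reconstructive with size $\poly(n)$, where
$\kappa=O(n^{\alpha-\gamma/2})$.
\end{thm}

\begin{proof}
Use Theorem~\ref{thm:rm} with $\ell=\lceil2/\alpha\rceil$,
$\eta=n^{-c}/m$ and the smallest admissible $q$. The one-bit extractor
has seed length $t=O(\log n)$ and is $(\kappa_1,\eta)$-reconstructive
with $\kappa_1=O(n^{\alpha/2}\log n)$. Lemma~\ref{lem:design} with
$r=n^{\gamma/2}$ gives a total seed length of $O(\log n)$. Describing
the earlier output bits by their truth tables shows that $g_i\le rm$.
Proposition~\ref{prop:hybrid} then gives
$\kappa\le\kappa_1+rm+2\log m=O(n^{\alpha-\gamma/2})$.
\end{proof}

By Lemma~\ref{lem:pseudo}, the error for sources of unpredictability
entropy $n^\alpha$ is at most $2n^{-c}$ once $n$ is large. These are
the parameters that \cite{DPVR12} obtains for min-entropy with a
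logarithmic seed, and they answer the question of~\cite{AA25}.

\subsection{Hard-core bits}

The size in Theorem~\ref{thm:hankel} is only polylogarithmic in $q$. So
a single extractor can handle every inverse polynomial advantage.

\begin{cor}
Let $C_1$ be the Hankel extractor with $\log q=\lceil\log^2n\rceil$,
whose seed $Y$ has $O(\log^3n)$ bits. Suppose that circuits of
polynomial size guess $X$ from $E$ only with negligible probability.
Then circuits of polynomial size, given $Y$ and $E$, distinguish
$C_1(X,Y)$ from uniform only with negligible advantage.
\end{cor}

\begin{proof}
For every constant $c>0$, Theorem~\ref{thm:hankel} applies with
$\eta=n^{-c}$ once $n$ is large. Now use Lemma~\ref{lem:pseudo}.
\end{proof}

Proposition~\ref{prop:walk} is a bound on operators, so it can also be
applied to two entangled parties. This shortens the seeds in the
simultaneous Goldreich--Levin theorem of~\cite{KT22,AKL23}.

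\begin{cor}
Let $C_1$ be the Hankel extractor with $q\ge(n/\eta)^{c_0}$. Two
parties share a state and receive independent uniform seeds $Y_1$ and
$Y_2$. Suppose that, without communicating, they output $C_1(x,Y_1)$
and $C_1(x,Y_2)$, respectively, with joint probability at least
$1/2+\varepsilon$, where $\varepsilon\ge\eta$. Then local circuits that
call their strategies, and do not depend on $x$, both output $x$ with
probability at least $4(\varepsilon-\eta)^2$.
\end{cor}

\begin{proof}
Turn each strategy into the test that accepts when $w$ equals the
prediction. Let $H_1$ and $H_2$ be the operators $H_{p_x}$ of the two
resulting guessers. Since $(1-H_1)\otimes(1-H_2)\ge0$,
\[\tfrac12+\varepsilon\le\tfrac14\langle(1+H_1)\otimes(1+H_2)\rangle
  \le\tfrac12+\tfrac12\langle H_1\otimes H_2\rangle .\]
Let the parties run the circuit of Proposition~\ref{prop:walk} with
independent coins. The tensor product of their averaged Kraus operators
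is within $2\eta$ of $H_1\otimes H_2$. Cauchy--Schwarz then gives a
success probability of at least $(2\varepsilon-2\eta)^2$.
\end{proof}

\section{Outlook}
\label{sec:outlook}

Every one-bit extractor is quantum-proof, with a small loss in its
parameters~\cite{KT08}. We do not know whether every one-bit extractor
can be reconstructed from one copy with polynomially many oracle calls
and a comparable loss. A positive answer would make reconstruction as
modular as the analysis in~\cite{DPVR12}.

Our two one-bit extractors are incomparable. One has a guessing
probability of order $\varepsilon^2$, and the other has a seed of
length $O(\log(n/\varepsilon))$. It is open whether both properties can
hold together. One route would be a code of polynomial length that is
affine on a family of lines with the sampling property
\eqref{eq:right}.

Finally, we have considered only uniform seeds, and both of our codes
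read the whole source. Computational versions of the weak-seed and
local extractors of~\cite{DPVR12} remain to be worked out.

\appendix

\section{Technical lemmas}

\subsection{Perturbation on fixed vectors}

\begin{lem}\label{lem:perturb}
Let $Z$ be a random Hermitian contraction, $Z_0$ a fixed one, and
$\mathcal V$ a subspace invariant under $Z_0$. Suppose that
$\E\|(Z-Z_0)\psi\|\le\delta\|\psi\|$ for all $\psi\in\mathcal V$. If
$f$ is a real polynomial of degree $L$ with $|f|\le1$ on $[-1,1]$, then
for all $\psi\in\mathcal V$,
\[\E\|(f(Z)-f(Z_0))\psi\|\le2L^3\delta\|\psi\| .\]
\end{lem}

\begin{proof}
Let $T_j$ and $U_j$ be the Chebyshev polynomials of the first and
second kind, and let $\Delta_j=T_j(Z)-T_j(Z_0)$. Then $\Delta_0=0$,
$\Delta_1=Z-Z_0$, and
\[\Delta_{j+1}=2Z\Delta_j-\Delta_{j-1}+2(Z-Z_0)T_j(Z_0).\]
By induction,
\[\Delta_j=U_{j-1}(Z)(Z-Z_0)
  +2\sum_{i=1}^{j-1}U_{j-1-i}(Z)(Z-Z_0)T_i(Z_0).\]
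We have $\|U_i(Z)\|\le i+1$, and $T_i(Z_0)\psi$ is a fixed vector in
$\mathcal V$ of norm at most $\|\psi\|$. Hence
$\E\|\Delta_j\psi\|\le j^2\delta\|\psi\|$. The Chebyshev coefficients
of $f$ have absolute value at most $2$, and
$\sum_{j\le L}2j^2\le2L^3$.
\end{proof}

\subsection{Reduction step}
\label{app:hybrid}

\begin{proof}[Proof of Proposition~\ref{prop:hybrid}]
Let $\lambda_i=2^{(\kappa_i+g_i)/2}$ and
$\lambda=\sum_i\lambda_i=2^{\kappa/2}$. The circuit chooses $i$ with
probability $\lambda_i/\lambda$. It then chooses uniformly the seed
symbols $y'$ outside $S_i$, values $w'$ for the blocks after $i$, and
an advice string $g$ of length $g_i$. Write $g(v)$ for the value at $v$
of the function described by $g$. The circuit runs the reconstruction
for $C^{(i)}$ with the test
\[D'_{v,w}=D_{(v,y'),\,(g(v),w,w')} .\]
Each call to $D'$ costs one call to $D$. None of the choices above
touches $E$.

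Fix $x$ and $\rho$. Let $P_i$ be the probability that $D$ accepts when
the first $i$ blocks are those of $\Ext(x,y)$ and the others are
uniform. Put $\varepsilon_i=P_i-P_{i-1}$, so that
$\sum_i\varepsilon_i=\adv_x(D,\rho)$. For every $y'$, the advice is
correct with probability at least $2^{-g_i}$. With correct advice, the
average of $\adv_x(D',\rho)$ over $y'$ and $w'$ is $\varepsilon_i$. By
convexity and Cauchy--Schwarz, the probability of the output $x$ is at
least
\begin{align*}
\sum_i\frac{\lambda_i}\lambda\cdot
  \frac{(|\varepsilon_i|-\eta)_+^2}{\lambda_i^2}
&\ge\frac1{\lambda^2}\Big(\sum_i(|\varepsilon_i|-\eta)_+\Big)^2\\
&\ge2^{-\kappa}\big(|\adv_x(D,\rho)|-\mu\eta\big)_+^2 .\qedhere
\end{align*}
\end{proof}

\section{List decoding from random points}

The following lemma is an application of Sudan's interpolation
method~\cite{Sud97}. We need the number of points to be independent of
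the field size, and we need to allow values that depend on all the
points.

\begin{lem}\label{lem:sudan}
Let $\ell$ be a constant, $e\ge1$ and $0<\sigma<1$. Put
$J=\lceil6\cdot2^\ell/\sigma\rceil$ and $N=J(Je)^\ell-1$, and assume
that $q\ge(2\ell JeN)^2$. Let $z^{(1)},\dots,z^{(N)}$ be independent
uniform points of $\F^\ell$, and let $u_1,\dots,u_N\in\F$ be
arbitrarily correlated with them. A randomized algorithm, running in
time $\poly(N,\log q)$, outputs a list of fewer than $J$ polynomials
with the following property. Except with probability $2/q$, the list
contains every $p$ with individual degrees below $e$ that satisfies
$p(z^{(j)})=u_j$ for at least $\sigma N$ indices $j$.
\end{lem}

\begin{proof}
The polynomials with individual degrees below $2Je$ form a space of
dimension $N_0=(2Je)^\ell$, and $\sigma N\ge3N_0$. A nonzero polynomial
in this space vanishes at a uniform point with probability at most
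$2\ell Je/q$. So the probability that some nonzero polynomial in the
space vanishes at $z^{(j)}$ for $3N_0$ indices $j$ is at most
\[q^{N_0}N^{3N_0}(2\ell Je/q)^{3N_0}\le q^{-N_0/2}\le1/q .\]
This event depends only on the points. Assume that it does not occur.

By linear algebra, find a nonzero polynomial
$Q(z,u)=\sum_{i=0}^{J-1}Q_i(z)u^i$ that vanishes at all pairs
$(z^{(j)},u_j)$, where each $Q_i$ has individual degrees below $Je$.
It exists because there are $N+1$ unknowns and $N$ equations. For $p$
as in the statement, $Q(z,p(z))$ has individual degrees below $2Je$ and
vanishes at $z^{(j)}$ for at least $3N_0$ indices. It is therefore the
zero polynomial, and $u-p(z)$ divides $Q$.

There are fewer than $J$ factors of this form. Polynomials in a
constant number of variables over $\F$ can be factored in randomized
time polynomial in the degree and in $\log q$~\cite{GK85}. So we can
find all these factors, with failure probability at most $1/q$.
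\end{proof}

\begin{thebibliography}{AGHP92}\small

\bibitem[AA25]{AA25} N.~Avidan and R.~Arnon. Quantum computational
unpredictability entropy and quantum leakage resilience.
arXiv:2505.13710, 2025.

\bibitem[AC02]{AC02} M.~Adcock and R.~Cleve. A quantum Goldreich--Levin
theorem with cryptographic applications. \emph{STACS}, 2002.

\bibitem[AGHP92]{AGHP92} N.~Alon, O.~Goldreich, J.~H{\aa}stad and
R.~Peralta. Simple constructions of almost $k$-wise independent random
variables. \emph{Random Structures \& Algorithms} 3, 1992.

\bibitem[AHRA25]{AHRA25} N.~Avidan, T.~A. Hahn, J.~M. Renes and
R.~Arnon. Fully quantum computational entropies. arXiv:2506.14068,
2025.

\bibitem[AKL23]{AKL23} P.~Ananth, F.~Kaleoglu and Q.~Liu. Cloning
games: a general framework for unclonable primitives. \emph{CRYPTO},
2023.

\bibitem[BBK22]{BBK22} N.~Bitansky, Z.~Brakerski and Y.~T. Kalai.
Constructive post-quantum reductions. \emph{CRYPTO}, 2022.
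arXiv:2203.02314.

\bibitem[BGH10]{BGH10} P.~Beelen, S.~R. Ghorpade and T.~H{\o}holdt.
Affine Grassmann codes. \emph{IEEE Trans. Inf. Theory} 56, 2010.

\bibitem[CLLZ21]{CLLZ21} A.~Coladangelo, J.~Liu, Q.~Liu and M.~Zhandry.
Hidden cosets and applications to unclonable cryptography.
\emph{CRYPTO}, 2021.

\bibitem[CMSZ21]{CMSZ21} A.~Chiesa, F.~Ma, N.~Spooner and M.~Zhandry.
Post-quantum succinct arguments: breaking the quantum rewinding
barrier. \emph{FOCS}, 2021.

\bibitem[CW26]{CW26} K.~Cheng and R.~Wu. Matrix samplers and
quantum-proof extractors: their correspondence and almost-optimal
constructions. arXiv:2610.37122, 2026.

\bibitem[DPVR12]{DPVR12} A.~De, C.~Portmann, T.~Vidick and R.~Renner.
Trevisan's extractor in the presence of quantum side information.
\emph{SIAM J. Comput.} 41, 2012. arXiv:0912.5514.

\bibitem[FGGS99]{FGGS99} E.~Farhi, J.~Goldstone, S.~Gutmann and
M.~Sipser. Bound on the number of functions that can be distinguished
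with $k$ quantum queries. \emph{Phys. Rev. A} 60, 1999.

\bibitem[GK85]{GK85} J.~von zur Gathen and E.~Kaltofen. Factorization
of multivariate polynomials over finite fields. \emph{Math. Comp.} 45,
1985.

\bibitem[GL89]{GL89} O.~Goldreich and L.~A. Levin. A hard-core
predicate for all one-way functions. \emph{STOC}, 1989.

\bibitem[GSLW19]{GSLW19} A.~Gily\'en, Y.~Su, G.~H. Low and N.~Wiebe.
Quantum singular value transformation and beyond. \emph{STOC}, 2019.
Numbering as in arXiv:1806.01838.

\bibitem[HLR07]{HLR07} C.-Y. Hsiao, C.-J. Lu and L.~Reyzin. Conditional
computational entropy, or toward separating pseudoentropy from
compressibility. \emph{EUROCRYPT}, 2007.

\bibitem[KT08]{KT08} R.~K\"onig and B.~M. Terhal. The bounded-storage
model in the presence of a quantum adversary. \emph{IEEE Trans. Inf.
Theory} 54, 2008.

\bibitem[KT22]{KT22} S.~Kundu and E.~Y.-Z. Tan. Device-independent
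uncloneable encryption. arXiv:2210.01058, 2022.

\bibitem[Mao26]{Mao26} S.~Mao. Abelian Cayley high-dimensional
expanders with polylogarithmic degree. arXiv:2609.08937, 2026.

\bibitem[Ren05]{Ren05} R.~Renner. \emph{Security of quantum key
distribution}. PhD thesis, ETH Zurich, 2005.

\bibitem[RRV02]{RRV02} R.~Raz, O.~Reingold and S.~Vadhan. Extracting
all the randomness and reducing the error in Trevisan's extractors.
\emph{J. Comput. Syst. Sci.} 65, 2002.

\bibitem[RT00]{RT00} J.~Radhakrishnan and A.~Ta-Shma. Bounds for
dispersers, extractors, and depth-two superconcentrators. \emph{SIAM J.
Discrete Math.} 13, 2000.

\bibitem[STV01]{STV01} M.~Sudan, L.~Trevisan and S.~Vadhan.
Pseudorandom generators without the XOR lemma. \emph{J. Comput. Syst.
Sci.} 62, 2001.

\bibitem[SU05]{SU05} R.~Shaltiel and C.~Umans. Simple extractors for
all min-entropies and a new pseudorandom generator. \emph{J. ACM} 52,
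2005.

\bibitem[Sud97]{Sud97} M.~Sudan. Decoding of Reed Solomon codes beyond
the error-correction bound. \emph{J. Complexity} 13, 1997.

\bibitem[Ta09]{Ta09} A.~Ta-Shma. Short seed extractors against quantum
storage. \emph{STOC}, 2009.

\bibitem[Tre01]{Tre01} L.~Trevisan. Extractors and pseudorandom
generators. \emph{J. ACM} 48, 2001.

\bibitem[TZS06]{TZS06} A.~Ta-Shma, D.~Zuckerman and S.~Safra.
Extractors from Reed--Muller codes. \emph{J. Comput. Syst. Sci.} 72,
2006.

\end{thebibliography}
\end{document}
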